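# SVM-Optimization for Matérn Kernels of Arbitrary Smoothness by Steepest Descent in a Random Multipole Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider boxed convex quadratic programs with $\ell$ variables and $r$ equality constraints whose Hessian is a Matérn kernel matrix of fixed smoothness $s>0$ on arbitrary points of $\mathbb R^D$. We show that a randomized steepest-descent method, started at a strictly feasible point, is with high probability within $\epsilon$ of optimality after an expected number of
$$\ell^2(r+1)^2(D+\log M)^{O(s+1)}$$
arithmetic operations and kernel evaluations. Here $M$ bounds $\ell$, $1/\epsilon$, the magnitudes of the input numbers, and the inverse slack of the starting point. No condition number enters, and the points may be arbitrarily close to each other. For $D+\log M=\ell^{o(1)}$, the standard SVM problems and Gaussian process regression with these kernels therefore take $\ell^{2+o(1)}$ operations. For $s>1$, no method based on exact line search in pairs of variables has such a bound. The Strong Exponential Time Hypothesis excludes, in the bit model, any exponent of $\ell$ below 2.

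## 1 Introduction

Training a support vector machine on $\ell$ examples means solving a quadratic program with a dense $\ell\times\ell$ kernel matrix $Q$. One would like to solve it accurately at about the cost of evaluating that matrix, without storing it, and regardless of the regularization parameter $C$. This paper achieves that for Matérn kernels, up to a factor polynomial in the dimension and in the logarithms of the other parameters. The case of main interest is $s>1$, which includes the common choices $s=3/2$ and $s=5/2$.

Our starting point is the work of List and Simon [14]. They view the usual decomposition algorithms as approximate steepest descent w.r.t. $\|\cdot\|_1$, and derive a rate by comparing this norm with the norm $\|\cdot\|_Q$ induced by $Q$. For C-SV Classification they obtain $\tilde O(\ell^3C^2/\epsilon)$ iterations, or $\tilde O(\ell^2)$ times a condition number of $Q$. Rules that take the box into account need fewer iterations [13, 17], but their bounds are still polynomial in $C/\epsilon$ or in a condition number.

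Bounds that are logarithmic in $C/\epsilon$ come from other methods. Interior-point algorithms reach roughly the cost of matrix multiplication, currently about $\ell^{2.37}$ [12]. They are much faster for Hessians of low rank or small treewidth, and for Gaussian kernels on data of small radius in logarithmic dimension [8]. For linear systems, near-quadratic time is known if the effective dimension is small [4]. Near-linear time is known for Matérn-type kernels on evenly spread points, with a factor exponential in $D$ [18]. For Matérn kernels, we improve on these results as follows:

- The bound is quadratic in $\ell$ and polylogarithmic in $C$ and $1/\epsilon$, with no assumption on the spectrum of $Q$ or on the spacing of the points.
- For every fixed smoothness, it is polynomial in $D$.
- It allows box constraints and arbitrary equality constraints, given a strictly feasible starting point. The kernel matrix is never stored.

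Theorem 9 is the precise statement.

We keep the norm comparison of [14] and change the norm. The new norm dominates $\|\cdot\|_Q$ and, in expectation, exceeds it by a factor of only about $\sqrt\ell$. Its steepest-descent problem is a linear program of small treewidth. There are two obstacles. First, a smooth kernel can be localized only with overlapping cells, and the usual estimates for such cells lose a factor exponential in $D$. We avoid this loss with thin overlaps and a random rotation and dilation. Second, the directions are dense, so a single gradient update would already cost $\ell^2$ operations. We therefore move the iterate along the dense direction, but update the gradient with one random term of its multipole expansion.

Several ingredients are borrowed. Proxy points come from interpolation-based multipole methods [7], and the gluing of local polynomials from Whitney extension theory [6]. Randomly shifted grids were used for transport norms in [9] and for kernels in [16]. Tree embeddings with repeated points appear in [2]. The sampling step is Maurey's [15]. Taking a near-linear number of steps guided by trees is familiar from flow algorithms [3, 11]. The linear programs are solved with the algorithm of Dong, Lee and Ye [5].

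## 2 Definitions, Assumptions and Known Facts

An instance of Boxed Quadratic Optimization has the form
$$\min_{x\in\mathbb R^\ell} f(x)=\tfrac12x^\top Qx-w^\top x\quad\text{s.t.}\quad Ax=b,\ \ l\le x\le u, \tag{1}$$
where $Q$ is positive semidefinite and $A\in\mathbb R^{r\times\ell}$ has rank $r\ge0$. We write $\|d\|_Q^2=d^\top Qd$, fix an optimal solution $x^{opt}$, and put $\Delta(x)=f(x)-f(x^{opt})$. For feasible $x$ and $d=x^{opt}-x$, Taylor expansion and the optimality of $x^{opt}$ give
$$\nabla f(x)^\top d=-\Delta(x)-\tfrac12\|d\|_Q^2, \tag{2}$$
$$\Delta(x)=\tfrac12\|d\|_Q^2+\nabla f(x^{opt})^\top(x-x^{opt})\ge\tfrac12\|d\|_Q^2. \tag{3}$$

We say that a kernel has *smoothness* $s>0$ if
$$k(p,p')=\int_0^\infty e^{-t\|p-p'\|^2}\mu(t)\,dt$$
for a probability density $\mu$ that satisfies, with some constant $\beta$,
$$\mu(t)\le\beta t^{-1-s}\ \ (t>0),\qquad \mu(t)\ge\beta^{-1}t^{-1-s}\ \ (t\ge1). \tag{4}$$
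The kernel is fixed throughout. We put $m=\lfloor s\rfloor$ and $s'=\min\{s,1\}$.

**Example 1:** The Matérn kernel has the value $2^{1-s}\rho^sK_s(\rho)/\Gamma(s)$ at distance $\rho$, where $K_s$ is the modified Bessel function. Its density is $\mu(t)=t^{-1-s}e^{-1/(4t)}/(4^s\Gamma(s))$, so it has smoothness $s$. Other bandwidths are obtained by rescaling the data.

A *kernel instance* is an instance (1) with
$$Q=K+\operatorname{diag}(\lambda_1,\dots,\lambda_\ell),\qquad K_{ij}=k(p_i,p_j),\qquad\lambda_i\ge0.$$
The points $p_i\in\mathbb R^D$ need not be distinct. Let $\phi:\mathbb R^D\to H_0$ be a feature map for $k$, and let $H=H_0\oplus\mathbb R^\ell$. The linear map $\Phi:\mathbb R^\ell\to H$ with $\Phi e_i=\phi(p_i)+\sqrt{\lambda_i}\,e_i$ satisfies $\Phi^*\Phi=Q$.

We assume that a feasible point $x^\circ$ and a number $M\ge2$ are given such that, for all $i$,
$$\ell,\ 1/\epsilon,\ |l_i|,\ |u_i|,\ |w_i|,\ \lambda_i,\ \|p_i\|\le M,\qquad l_i+\tfrac1M\le x_i^\circ\le u_i-\tfrac1M. \tag{5}$$

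**Example 2:** In C-SV Classification with labels $y_i=\pm1$, we have $Q=K$, $w=y$, $\sum_ix_i=0$ and $0\le y_ix_i\le C$. Suppose that both labels occur, and let $n_i$ count the labels different from $y_i$. Then $x_i^\circ=y_iCn_i/(2\ell)$ is feasible with slack at least $C/(2\ell)$.

After sign changes, ε-SV Regression, ν-SV Classification, ν-SV Regression and the 1-class SVM [14, 19] are kernel instances too. Their $r\le2$ equalities fix the sums over disjoint classes of variables. One obtains $x^\circ$ by giving all variables of a class the same relative position in their intervals. A class that is forced to its bounds is eliminated first.

An *operation* is an exact arithmetic operation, comparison or square root, a draw of a uniform or Gaussian number, or an evaluation of $k$. The upper bound uses one external algorithm.

**Theorem 1 (Dong, Lee and Ye [5])** *Consider the linear program $\min\{c^\top y: By=b',\ l'\le y\le u'\}$ with $n$ variables, where $B$ has full row rank. Join two rows of $B$ if some column is non-zero in both, and suppose that a tree decomposition of width $W$ of this graph is given. Suppose that some feasible point has slack at least $\rho>0$ in all bounds, and let $R=\|u'-l'\|_2$. For $0<\epsilon'\le1/2$, a feasible point within $\epsilon'\|c\|_2R$ of the optimal value can be found in expected time $\tilde O(nW^2\log(R/(\epsilon'\rho)))$.*

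We close this section with the two properties of the kernel that we need. For $d\in\mathbb R^\ell$, let $\hat d(\xi)=\sum_jd_je^{\mathrm i\langle\xi,p_j\rangle}$. Let $S_d(\rho)$ be the mean of $|\hat d|^2$ over the sphere of radius $\rho$ around the origin.

**Lemma 2**

1. *Let $y_1,\dots,y_n$ have diameter at most $R$, and suppose that $\sum_ja_jP(y_j)=0$ for every polynomial $P$ of degree at most $m$. Then*
$$\Big\|\sum_ja_j\phi(y_j)\Big\|^2\le\beta\Big(\frac1s+\frac1{m+1-s}\Big)R^{2s}\|a\|_1^2.$$
2. *If $D\ge6$, then $\int_{2\sqrt D}^\infty S_d(\rho)\rho^{-1-2s}\,d\rho\le\beta\|d\|_K^2$.*

**Proof:** For $h\le m$, every monomial of $\|y-y'\|^{2h}$ has degree at most $m$ in $y$ or in $y'$. Hence $\sum_{i,j}a_ia_j\|y_i-y_j\|^{2h}=0$, and Taylor expansion of the exponential gives
$$\sum_{i,j}a_ia_je^{-t\|y_i-y_j\|^2}\le\|a\|_1^2\min\{1,(tR^2)^{m+1}\}. \tag{6}$$
Integration against the upper bound in (4) proves the first part.

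For the second part, let $\xi$ be a standard Gaussian vector. Then $\sum_{i,j}d_id_je^{-t\|p_i-p_j\|^2}=\mathbb E\,S_d(\sqrt{2t}\,\|\xi\|)$. The lower bound in (4) and the substitution $\rho=\sqrt{2t}\,\|\xi\|$ yield
$$\|d\|_K^2\ge\frac2\beta\,\mathbb E\Big[(2\|\xi\|^2)^s\int_{\sqrt2\|\xi\|}^\infty S_d(\rho)\rho^{-1-2s}\,d\rho\Big].$$
By Chebyshev's inequality, $1\le\|\xi\|^2\le2D$ holds with probability at least $1-2D/(D-1)^2\ge1/2$. ∎

## 3 Boxed Quadratic Optimization with a Sampled Gradient

This section applies to every instance (1) and every factorization $Q=\Phi^*\Phi$. We specify what is required of a steepest-descent step and derive a convergence rate. The construction of such steps is left to Section 4.

Let $\kappa\ge1$ be an integer and let $\delta\ge0$. A *$(\kappa,\delta)$-oracle* receives a feasible $x$, a vector $g\in\mathbb R^\ell$ and a radius $\tau>0$. Using fresh randomness, it produces a step $v\in\mathbb R^\ell$ and an element $Y\in H$, and returns $v$ and $\Phi^*Y$. We require the following:

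- **(O1)** The point $x+v$ is feasible, $g^\top v\le0$, $\|Y\|\le\tau$, and $\mathbb E[Y\mid v]=\Phi v$.
- **(O2)** Fix any $d$ such that $x+d$ is feasible, and any $0\le\theta\le1/\kappa$ such that $\theta\sqrt\kappa\,(\|d\|_Q+\delta)\le\tau$. Then, with probability at least $1/2$,
$$g^\top v\le\theta g^\top d+\tau^2/2.$$

Informally, $v$ is a steepest feasible step of length $\tau$ in a norm that lies between $\|\cdot\|_Q$ and $\sqrt\kappa\|\cdot\|_Q$.

The procedure HALVE$(x,\Gamma)$ works as follows:

1. Put $\tau=\sqrt{\Gamma/\kappa}/600$, $n=40000\kappa$, $x_0=x$ and $g_0=\nabla f(x)$.
2. For $t=0,\dots,n-1$, call the oracle on $(x_t,g_t,\tau)$. Put $x_{t+1}=x_t+v_t$ and $g_{t+1}=g_t+\Phi^*Y_t$.
3. Return $x_t$ for an index $t\in\{0,\dots,n-1\}$ drawn uniformly in advance.

The vector $g_t$ drifts away from the true gradient. The next lemma shows that the procedure ends before this drift matters.

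**Lemma 3** *If $\Delta(x)\le\Gamma$ and $16\delta^2\le\Gamma$, then the point $x'$ returned by* HALVE$(x,\Gamma)$ *satisfies $\Delta(x')\le\Gamma/2$ with probability at least $1/2$.*

**Proof:** Note that $\Gamma=9n\tau^2$. Define
$$F_t=\Phi x_0+\sum_{j<t}Y_j,\qquad N_t=F_t-\Phi x_t,\qquad\Delta_t=\Delta(x_t).$$
Then $g_t=\Phi^*F_t-w=\nabla f(x_t)+\Phi^*N_t$. By (O1), $N_t$ is a martingale with $\mathbb E\|N_t\|^2\le t\tau^2$. Therefore
$$\Pr\big[\|N_t\|^2>\Gamma/2\big]\le2/9\qquad(t\le n). \tag{7}$$
Consider the potential
$$\Psi_t=\tfrac12\|F_t-\Phi x^{opt}\|^2+\nabla f(x^{opt})^\top(x_t-x^{opt})\ge0.$$
By (3), $\Psi_0=\Delta(x)\le\Gamma$. Expanding the square and using (O1), we obtain
$$\mathbb E\Psi_{t+1}\le\mathbb E\Psi_t+\mathbb E[g_t^\top v_t]+\tau^2/2. \tag{8}$$

Let $B_t$ be the event that $\Delta_t>\Gamma/2$ and $\|N_t\|^2\le\Gamma/2$. Condition on a history up to time $t$ in which $B_t$ holds, and let $d=x^{opt}-x_t$. By (2),
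$$g_t^\top d=-\Delta_t-\tfrac12\|d\|_Q^2+\langle N_t,\Phi d\rangle\le-\Delta_t+\tfrac12\|N_t\|^2\le-\Delta_t/2.$$
By (3) and the assumption on $\delta$, we have $\|d\|_Q+\delta\le2\sqrt{\Delta_t}$. So (O2) applies with $\theta=\tau/(2\sqrt{\kappa\Delta_t})\le1/\kappa$, and
$$\theta g_t^\top d\le-\frac\tau4\sqrt{\frac{\Gamma}{2\kappa}}\le-100\tau^2.$$
Since $g_t^\top v_t\le0$ always holds, it follows that $\mathbb E[g_t^\top v_t]\le-49\tau^2\Pr[B_t]$. Summing (8) gives
$$\frac1n\sum_{t<n}\Pr[B_t]\le\frac{\Gamma+n\tau^2/2}{49n\tau^2}<\frac15.$$
Together with (7), this bounds the failure probability by $1/5+2/9<1/2$. ∎

**Corollary 4** *Let $\Delta(x^\circ)\le\Gamma_0$, $16\delta^2\le\epsilon<\Gamma_0$ and $J=\lceil\log_2(\Gamma_0/\epsilon)\rceil$. Then $J\lceil\log_2(JM)\rceil$ calls of* HALVE, *and as many evaluations of $f$, yield a feasible $x$ that satisfies $\Delta(x)\le\epsilon$ with probability at least $1-1/M$.*

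**Proof:** For $j=0,\dots,J-1$, make $\lceil\log_2(JM)\rceil$ independent calls with $\Gamma=2^{-j}\Gamma_0$, and continue from the best point returned. If all earlier stages succeeded, stage $j$ fails with probability at most $1/(JM)$. ∎

## 4 Steepest Descent for Kernels of Finite Smoothness

We now fix a kernel instance. Section 4.1 defines the norm, Section 4.2 compares it with $\|\cdot\|_Q$, and Section 4.3 turns it into an oracle.

By appending zero coordinates to the points, we may assume that
$$D\ge(6/s')\log_2M. \tag{9}$$
We write $X\lesssim X'$ if $X\le c\,D^{c'(s+1)}X'$, where $c'$ is an absolute constant and $c$ depends only on $s$ and $\beta$. In particular, $\log M\lesssim1$.

### 4.1 The Multipole Norm

**Interpolation.** Let $\mathcal A$ be the set of non-negative integer vectors $\alpha\in\mathbb Z^D$ with coordinate sum $|\alpha|\le m$. Then $|\mathcal A|\lesssim1$. The polynomial
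$$L_\alpha(y)=\binom{m-\sum_jy_j}{m-|\alpha|}\prod_{j=1}^D\binom{y_j}{\alpha_j}$$
equals 1 at $\alpha$ and 0 elsewhere on $\mathcal A$. By counting dimensions, $P=\sum_\alpha P(\alpha)L_\alpha$ for every polynomial $P$ of degree at most $m$. Each $L_\alpha$ is a product of $m$ affine forms. On the cube $[-m-3,m+3]^D$, it and all its partial derivatives are $\lesssim1$ in absolute value.

**Random grids.** Choose a uniformly random orthogonal matrix $U$, and choose $\gamma$ uniformly from $[2\sqrt D,4\sqrt D]$. Put
$$\tilde p_i=\gamma Up_i,\qquad\tilde\phi(y)=\phi(U^\top y/\gamma),$$
so that $\tilde\phi(\tilde p_i)=\phi(p_i)$. For each *level* $h=0,\dots,D-1$, shift the lattice $2^{-h}\mathbb Z^D$ by a uniform vector from $[0,1)^D$. All these choices are independent. With each point $c$ of the lattice of level $h$, we associate the enlarged cube
$$c+2^{-h}[-\eta,1+\eta]^D,\qquad\eta=1/(2D^2).$$

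**The forest.** A *chain* of level $h$ is a sequence $a=(c_0,\dots,c_h)$ with one lattice point from each level up to $h$. Let $Z_a$ be the intersection of their enlarged cubes. A chain is a *node* if $Z_a$ contains some $\tilde p_i$. The nodes of level 0 are roots, and the parent of any other node is obtained by deleting its last entry.

A node $a$ of level $D-1$ has one child $(a,i)$ for each $i$ with $\tilde p_i\in Z_a$. These children are the *leaves*, and their level is $D$. Every index $i$ has at least one leaf, and every node has a leaf below it.

**Sites and atoms.** A node $a=(c_0,\dots,c_h)$ carries the *sites* $(a,\alpha)$, $\alpha\in\mathcal A$. Their positions and Lagrange polynomials are
$$y_{a,\alpha}=c_h+2^{-h}\alpha,\qquad L_{a,\alpha}(y)=L_\alpha\big(2^h(y-c_h)\big).$$
A leaf $(a,i)$ carries a single site, at position $\tilde p_i$. We write $j\to a$ if site $j$ is carried by a child of $a$.

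The *atom* of a site $j$ at a root is $\zeta_j=\tilde\phi(y_j)$. For $j\to a$, it is the interpolation error
$$\zeta_j=\tilde\phi(y_j)-\sum_\alpha L_{a,\alpha}(y_j)\,\tilde\phi(y_{a,\alpha}), \tag{10}$$
to which we add $\sqrt{\lambda_i}\,e_i$ if $j$ is the leaf $(a,i)$. The weight $\omega_j=\|\zeta_j\|$ can be computed from $\lesssim1$ kernel values.

**Charges.** Let $z$ assign a real number to each leaf, and put $v(z)_i=\sum_az_{a,i}$. The *charge* $q_j=q_j(z)$ of a leaf is its $z$-value. The remaining charges are defined from the leaves upward by
$$q_{a,\alpha}=\sum_{j\to a}q_jL_{a,\alpha}(y_j). \tag{11}$$
The *multipole norm* of $z$ is
$$\|z\|_{mp}=\sum_j\omega_j|q_j(z)|.$$
It is only a seminorm if some weights vanish, which does no harm.

**Lemma 5**

1. *The expected number of leaves is at most $e\ell$.*
2. *$q_{a,\alpha}=\sum z_{a',i}L_{a,\alpha}(\tilde p_i)$, where the sum runs over the leaves $(a',i)$ below $a$.*
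3. *$\sum_jq_j\zeta_j=\Phi v(z)$. In particular, $\|v(z)\|_Q\le\|z\|_{mp}$.*
4. *A site of level $h<D$ has weight $\lesssim2^{-sh}$. A leaf $(a,i)$ has weight $\lesssim2^{-sD}+\sqrt{\lambda_i}$.*

**Proof:** Fix a point. For each of the $D^2$ pairs of a level and a coordinate, it lies in two enlarged intervals with probability $2\eta$, and in one otherwise. These events are independent. So the point has $(1+2\eta)^{D^2}\le e$ leaves on average.

For a polynomial $P$ of degree at most $m$, (11) gives $\sum_\alpha q_{a,\alpha}P(y_{a,\alpha})=\sum_{j\to a}q_jP(y_j)$. Iterating this identity down to the leaves, with $P=L_{a,\alpha}$, proves the second part.

By (11), the terms subtracted in $\sum_{j\to a}q_j\zeta_j$ add up to $\sum_\alpha q_{a,\alpha}\tilde\phi(y_{a,\alpha})$. Hence the sum over all sites telescopes to $\Phi v(z)$.

Sites at roots have weight 1. Now let $j\to a$ have level $h\ge1$. Since a node shares a data point with its parent, all positions in (10) lie in $c_{h-1}+2^{1-h}[-m-3,m+3]^D$. The coefficients in (10) therefore have absolute sum $\lesssim1$, and they annihilate all polynomials of degree at most $m$. As $\gamma\ge1$, the first part of Lemma 2 bounds the norm of (10) by $\lesssim2^{-sh}$. ∎

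### 4.2 Comparison with the Norm Induced by Q

Fix a smooth function $\chi:\mathbb R\to[0,1]$ with support in $[-\eta,1+\eta]$ whose integer translates sum to 1, and whose $j$-th derivative is $O(\eta^{-j})$ for $j\le m+1$. Mollifying the indicator of $[0,1]$ gives such a function. It is used only in the analysis. For a chain $a=(c_0,\dots,c_h)$, let
$$\chi_a(y)=\prod_{h'=0}^h\ \prod_{j=1}^D\chi\big(2^{h'}(y-c_{h'})_j\big).$$
This function vanishes outside $Z_a$. The functions of level 0 sum to 1, and the functions of all one-step extensions of $a$ sum to $\chi_a$.

We distribute a vector $d\in\mathbb R^\ell$ over the leaves by setting $z^d_{a,i}=\chi_a(\tilde p_i)d_i$. Then $v(z^d)=d$, and the second part of Lemma 5 gives
$$q_{a,\alpha}(z^d)=\sum_id_i\psi_{a,\alpha}(\tilde p_i),\qquad\psi_{a,\alpha}=\chi_aL_{a,\alpha}. \tag{12}$$
The right-hand side is zero for chains that are not nodes. The following lemma is the step that avoids an exponential dependence on $D$.

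**Lemma 6** *For every fixed $d$, every level $h<D$ and every $\alpha\in\mathcal A$,*
$$\mathbb E\sum_{a\text{ of level }h}q_{a,\alpha}(z^d)^2\ \lesssim\ 4^{sh}\|d\|_K^2+4^{-D}\|d\|_1^2.$$

**Proof:** Write $\psi_a=\psi_{a,\alpha}$. This is a product of at most $D^2$ factors with values in $[0,1]$ and one polynomial. By the Leibniz rule, its partial derivatives of order $j\le m+1$ are $\lesssim2^{hj}$ in absolute value. There are $D^j$ such derivatives, and they vanish outside $Z_a$. Let $\hat\psi_a(\xi)=\int\psi_a(y)e^{-\mathrm i\langle\xi,y\rangle}dy$. Plancherel's theorem and the inequality $\|\xi\|^{2s}\le4^{sh}(1+\|2^{-h}\xi\|^{2(m+1)})$ give
$$(2\pi)^{-D}\int\|\xi\|^{2s}|\hat\psi_a(\xi)|^2\,d\xi\lesssim4^{sh}\operatorname{vol}(Z_a). \tag{13}$$
Moreover, $|\hat\psi_a|\lesssim\operatorname{vol}(Z_a)\le e$, and the unit ball has volume less than 6 in every dimension. Thus
$$(2\pi)^{-D}\int_{\|\xi\|\le1}|\hat\psi_a(\xi)|^2\,d\xi\lesssim4^{-D}\operatorname{vol}(Z_a). \tag{14}$$

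Let $\mathcal P$ be the set of chains of level $h$ with $Z_a\ne\emptyset$ whose first entry is the shift vector of level 0. All lattices are invariant under $\mathbb Z^D$. Hence every chain of level $h$ with $Z_a\neq\emptyset$ is an integer translate of exactly one chain in $\mathcal P$. Integrating the expected number of chains through a point over one enlarged cube of level 0, we get
$$\mathbb E\sum_{a\in\mathcal P}\operatorname{vol}(Z_a)=(1+2\eta)^{D(h+1)}\le e. \tag{15}$$

The joint distribution of the lattices is unchanged if we add to all of them one further independent uniform vector from $[0,1)^D$. Average over this vector first. By (12) and Plancherel's theorem, the sum in the lemma then becomes
$$\sum_{a\in\mathcal P}\int_{\mathbb R^D}\Big|\sum_id_i\psi_a(\tilde p_i-y)\Big|^2dy=\sum_{a\in\mathcal P}(2\pi)^{-D}\int|\hat\psi_a(\xi)|^2\,|\hat d(\gamma U^\top\xi)|^2\,d\xi.$$
Neither $\mathcal P$ nor $\psi_a$ depends on $U$ and $\gamma$, so we average over these next. The density of $\gamma$ is at most $2/\gamma$. For $\|\xi\|\ge1$, the second part of Lemma 2 therefore gives
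$$\mathbb E_{U,\gamma}|\hat d(\gamma U^\top\xi)|^2\le2\int_{2\sqrt D\|\xi\|}^{4\sqrt D\|\xi\|}S_d(\rho)\frac{d\rho}\rho\le2\beta\big(4\sqrt D\|\xi\|\big)^{2s}\|d\|_K^2.$$
For $\|\xi\|<1$, we use $|\hat d|\le\|d\|_1$. The lemma now follows from (13), (14) and (15). ∎

**Theorem 7** *There is a number $G\lesssim1$, depending only on $D$, $s$ and $\beta$, such that every fixed $d\in\mathbb R^\ell$ satisfies*
$$\mathbb E\|z^d\|_{mp}\le G\sqrt\ell\,\big(\|d\|_Q+2^{-s'D}\|d\|_1\big).$$

**Proof:** Each level has at most $e\ell$ nodes on average. By the Cauchy–Schwarz inequality and Lemmas 5 and 6, the sites of level $h<D$ contribute
$$\lesssim2^{-sh}\sqrt\ell\,\big(2^{sh}\|d\|_K+2^{-D}\|d\|_1\big)$$
in expectation. There are $D$ such levels. Since $\sum_a|z^d_{a,i}|=|d_i|$, the leaves contribute
$$\lesssim2^{-sD}\|d\|_1+\sum_i\sqrt{\lambda_i}\,|d_i|.$$
Finally, $\|d\|_K\le\|d\|_Q$ and $\sum_i\sqrt{\lambda_i}\,|d_i|\le\sqrt\ell\,\|d\|_Q$. ∎

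### 4.3 The Oracle and Its Cost

Imposing the box constraints directly on $v(z)$ would couple distant leaves with the same index. We give each leaf a fixed share of the available room instead. The steepest-descent problem is then
$$\min_z\ g^\top v(z)\quad\text{s.t.}\quad\|z\|_{mp}\le\tau,\quad Av(z)=0,\quad\frac{l_i-x_i}{20\ell}\le z_{a,i}\le\frac{u_i-x_i}{20\ell}. \tag{16}$$
Call a quantity $X\ge0$ *moderate* if $\log(2+X)\lesssim1$.

**Lemma 8** *Suppose that there are at most $20\ell$ leaves, and that $\|g\|$, $\tau$ and $1/\tau$ are moderate. Then a feasible solution of (16) within $\tau^2/2$ of the optimal value can be found with $\lesssim\ell(r+1)^2$ operations in expectation.*

The proof of Lemma 8, an application of Theorem 1, is in Section A.

The oracle proceeds as follows:

1. Draw a fresh forest. If it has more than $20\ell$ leaves, return $v=0$ and $Y=0$.
2. Compute $z$ according to Lemma 8. If $g^\top v(z)>0$, replace $z$ by 0. Put $v=v(z)$.
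3. Choose site $j$ with probability $\omega_j|q_j|/\tau$, and put $Y=\tau\operatorname{sign}(q_j)\zeta_j/\omega_j$. With the remaining probability, put $Y=0$.

**Theorem 9** *Fix a kernel of smoothness $s>0$. There is a randomized algorithm which, given a kernel instance in $\mathbb R^D$ together with $\epsilon$, $x^\circ$ and $M$ satisfying (5), returns a feasible $x$. With probability at least $1-1/M$, this point satisfies $\Delta(x)\le\epsilon$. The expected number of operations is at most*
$$c\,\ell^2(r+1)^2(D+\log M)^{c'(s+1)},$$
*where $c'$ is an absolute constant and $c$ depends only on the kernel.*

**Proof:** Pad the dimension so that (9) holds. We claim that the above is a $(\kappa,\delta)$-oracle for
$$\kappa=\big\lceil\ell\max\{20,9G^2\}\big\rceil\lesssim\ell,\qquad\delta=2M^{-4}.$$
Each $v_i$ is a sum of at most $20\ell$ numbers from $[l_i-x_i,u_i-x_i]/(20\ell)$, and this interval contains 0. So $x+v$ is feasible. The rest of (O1) follows from the construction and the third part of Lemma 5.

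Let $d$ and $\theta$ be as in (O2). Then $\|d\|_1\le2M^2$, so $2^{-s'D}\|d\|_1\le\delta$ by (9). By Markov's inequality, Lemma 5 and Theorem 7, with probability at least $1-e/20-1/3>1/2$ there are at most $20\ell$ leaves and
$$\|z^d\|_{mp}\le\sqrt\kappa\,(\|d\|_Q+\delta).$$
In this case $\theta z^d$ is feasible for (16), because $\theta\chi_a\le1/(20\ell)$ and $v(\theta z^d)=\theta d$. Its value is $\theta g^\top d$, which proves (O2).

By (5), $|f|\le2M^4$ on the box, and $16\delta^2\le1/M\le\epsilon$. If $\epsilon\ge4M^4$, we return $x^\circ$. Otherwise Corollary 4 applies with $\Gamma_0=4M^4$. It makes $\lesssim\ell$ oracle calls. It also evaluates $f$ and $\nabla f$ exactly $\lesssim1$ times, at a cost of $O(\ell^2)$ each.

In every oracle call, $\tau$ and $1/\tau$ are moderate. So is $\|g_t\|\le\|\nabla f(x_0)\|+n\tau\|\Phi\|$. The intervals containing a coordinate of $\tilde p_i$ are found by binary search, and the leaves can be counted before they are built. Sorting the leaves yields the forest, with all weights, in $\lesssim\ell$ operations. An atom involves at most $|\mathcal A|+1$ points, so $\Phi^*Y$ costs $\lesssim\ell$ operations. With Lemma 8, one call costs $\lesssim\ell(r+1)^2$ in expectation. ∎

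## 5 Upper and Lower Bounds for SVM-Optimization

Theorem 9 applies with $r\le2$ to all five problems of Example 2. We spell out two cases.

**Corollary 10** *Fix a Matérn kernel of smoothness $s$, and let $R=\max_i\|p_i\|$. Each of the following tasks can be solved, with probability at least $1-1/M$, in an expected number of $\ell^2(D+\log M)^{O(s+1)}$ operations:*

1. *C-SV Classification to within $\epsilon$ of the optimal dual value, where $M=2+\ell+R+C+2\ell/C+1/\epsilon$.*
2. *For $\lambda>0$ and $Q=K+\lambda I$, finding $x$ with $\|x-Q^{-1}y\|_Q^2\le2\epsilon$, where $M=2+\ell+R+\lambda+\|y\|(1+1/\lambda)+1/\epsilon$.*

**Proof:** The first part follows from Example 2. (If only one label occurs, then $x=0$ is the only feasible point.) For the second part, take $r=0$, $w=y$, $x^\circ=0$ and $u_i=-l_i=1+\|y\|/\lambda$. The box then contains $Q^{-1}y$. ∎

The next result shows that, for $s>1$, no working set selection rule gives SMO a polylogarithmic dependence on $C$.

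**Theorem 11** *Fix a kernel of smoothness $s>1$, and let $1<s_0<\min\{s,2\}$. For every large $C$, there is an instance of C-SV Classification with three points on which every sequence of exact line searches along 2-sparse directions, started at 0, needs $\Omega(C^{1-1/s_0})$ steps to halve $\Delta$.*

**Proof:** Take the points $-\rho,0,\rho$ with labels $+1,-1,+1$, and let $d=(1,-2,1)$. This vector annihilates affine functions, so (6) holds with $m$ replaced by 1. Since $\int t^{s_0}\mu(t)\,dt<\infty$, we get $\|d\|_K^2\le c_1\rho^{2s_0}$ for a constant $c_1$. Choose $\rho\le1$ with $c_1\rho^{2s_0}=8/C$. Then $Cd/2$ is feasible and has cost at most $-C$, so $\Delta(0)\ge C$.

By (4), $\|e_i-e_j\|_K^2\ge c_2\rho^2$ for $i\ne j$ and a constant $c_2>0$. An exact line search with step $\theta(e_i-e_j)$, $\theta\ge0$, reduces the cost by at least $\theta^2\|e_i-e_j\|_K^2/2$; see [14, (6)]. Suppose that $n$ steps lead to $x$ and reduce the cost by $V\ge C/2$. Then
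$$V\le\|x\|_1\le2\sum_t\theta_t\le2\sqrt{2nV/(c_2\rho^2)}.$$
Hence $n\ge c_2\rho^2C/16=\Omega(C^{1-1/s_0})$. ∎

Backurs, Indyk and Schmidt [1] proved quadratic lower bounds for Gaussian kernel SVMs under the Strong Exponential Time Hypothesis (SETH). We adapt their idea of detecting close pairs. We use the following theorem of Karthik and Manurangsi [10]: under SETH, for every $a>0$ there is a constant $c$ such that a closest pair among $\ell$ points of $\{0,1\}^D$, with $D=(\log\ell)^c$, cannot be found in time $O(\ell^{2-a})$.

**Theorem 12** *Fix a Matérn kernel and $a>0$. Under SETH, no algorithm in the bit model finds an $\epsilon$-optimal solution of the 1-class SVM in time $\ell^{2-a}(D+\log M)^{O(1)}$. For randomized algorithms, the same holds under randomized SETH.*

**Proof:** Write $k(\rho)$ for the kernel value at distance $\rho$. This function is decreasing, and $k(\rho)=\Theta(\rho^{s-1/2}e^{-\rho})$ for $\rho\ge1$. So there is an integer $\sigma=O(\sqrt D\log\ell)$ with
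$$k(\sigma\sqrt{j+1})\le k(\sigma\sqrt j)/(4\ell)\qquad(j=0,\dots,D).$$
Take $\ell$ points of $\{0,1\}^D$, which we may assume to be distinct, and scale them by $\sigma$. Consider minimizing $\frac12x^\top Kx$ subject to $\sum_ix_i=1$ and $0\le x_i\le2/\ell$.

The matrix $K-I$ is non-negative with row sums at most $1/4$. Let $y=K^{-1}\mathbf 1$. The Neumann series shows that $y>0$, and then $y=\mathbf 1-(K-I)y$ shows that $3/4\le y_i\le1$. Hence $y/\sum_iy_i$ is feasible. Its gradient is a constant vector, so it equals $x^{opt}$.

Let $k_*\ge k(\sigma\sqrt D)$ be the kernel value of a closest pair. If $i$ belongs to a closest pair, then $1-y_i\ge3k_*/4$. Otherwise $1-y_i\le k_*/4$. In $x^{opt}$, the coordinates of the first kind are therefore smaller than all others by at least $k_*/(2\ell)$.

Choose $\epsilon\le(k(\sigma\sqrt D)/(10\ell))^2$ with $\log(1/\epsilon)=O(D\log\ell)$. Since $K\succeq\frac34I$, (3) shows that every $\epsilon$-optimal $x$ has distance less than $k_*/(4\ell)$ from $x^{opt}$. Its smallest coordinate thus belongs to a closest pair, and one scan finds the partner. Since $\log M=O(D\log\ell)$, the assumed running time contradicts the quoted theorem. ∎

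**Concluding Remarks:** Theorem 9 counts exact operations on real numbers, and we have not analyzed rounding errors. The exponent of $D+\log M$ is large, so the result bounds the complexity of the problem and does not describe a practical solver. Apart from the input and the workspace of one oracle call, the algorithm keeps only $O(\ell)$ numbers. The Gaussian kernel is not covered, since it has no polynomial spectral lower bound like the one in Lemma 2. We leave open whether it admits a bound of the form $\ell^2\operatorname{poly}(D,\log M)$.

## References

[1] A. Backurs, P. Indyk, and L. Schmidt. On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks. In *NIPS*, 2017.

[2] Y. Bartal and M. Mendel. Multiembedding of metric spaces. *SIAM Journal on Computing*, 34, 2004.

[3] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

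[4] M. Dereziński, C. Musco, and J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. In *SODA*, 2025.

[5] S. Dong, Y. T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path. In *STOC*, 2021. Full version: arXiv:2011.05365.

[6] C. Fefferman and B. Klartag. Fitting a $C^m$-smooth function to data I. *Annals of Mathematics*, 169, 2009.

[7] W. Fong and E. Darve. The black-box fast multipole method. *Journal of Computational Physics*, 228, 2009.

[8] Y. Gu, Z. Song, and L. Zhang. Faster algorithms for structured linear and kernel support vector machines. arXiv:2307.07735.

[9] P. Indyk and N. Thaper. Fast image retrieval via embeddings. In *Workshop on Statistical and Computational Theories of Vision*, 2003.

[10] Karthik C. S. and P. Manurangsi. On closest pair in Euclidean metric: Monochromatic is as hard as bichromatic. In *ITCS*, 2019. arXiv:1812.00901.

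[11] J. Kelner, L. Orecchia, A. Sidford, and Z. A. Zhu. A simple, combinatorial algorithm for solving SDD systems in nearly-linear time. In *STOC*, 2013.

[12] Y. T. Lee, Z. Song, and Q. Zhang. Solving empirical risk minimization in the current matrix multiplication time. In *COLT*, 2019.

[13] N. List and H. U. Simon. General polynomial time decomposition algorithms. *Journal of Machine Learning Research*, 8:303–321, 2007.

[14] N. List and H. U. Simon. SVM-optimization and steepest-descent line search. In *COLT*, 2009.

[15] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[16] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

[17] A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, and J. She. Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169.

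[18] F. Schäfer, T. J. Sullivan, and H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Modeling & Simulation*, 19, 2021.

[19] B. Schölkopf and A. J. Smola. *Learning with Kernels*. MIT Press, 2002.

## A Proof of Lemma 8

There are $\lesssim\ell$ sites. By the second part of Lemma 5, each $q_j(z)$ is a linear form in the leaves at or below site $j$, with coefficients $\lesssim1$ in absolute value. Hence there is a moderate $\Omega$ such that $|q_j(z)|\le\Omega$ on the box of (16).

Keep the variables $z$ with their bounds. Introduce further variables $q_j^+,q_j^-\in[0,\Omega+2]$ and $\sigma\in[0,2\tau]$, and impose
$$q_j^+-q_j^--q_j(z)=0\ \text{ for all }j,\qquad\sum_j\omega_j(q_j^++q_j^-)+\sigma=\tau,\qquad Av(z)=0.$$
The projection of this polytope onto $z$ is the feasible set of (16). We verify the assumptions of Theorem 1.

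*Rank.* The columns of the variables $q_j^+$ and $\sigma$ form a non-singular triangular matrix on the first two groups of rows, and they vanish on the last $r$ rows. The last $r$ rows are independent, because $A$ has rank $r$ and every index has a leaf.

*Width.* List the leaves in depth-first order. For each leaf, form a bag that contains the rows of all sites on its path to the root, the row with right-hand side $\tau$, and the last $r$ rows. The support of every column lies in one bag, and every row occurs in consecutive bags. This is a path decomposition of width at most $D|\mathcal A|+r+1\lesssim r+1$.

*Slack.* Let $n_i\le20\ell$ be the number of leaves of index $i$. For $0<\vartheta\le1/(20\ell)$, put
$$z_{a,i}=\vartheta(x_i^\circ-x_i)/n_i,\qquad q_j^\pm=\max\{\pm q_j(z),0\}+\vartheta.$$
Then $Av(z)=\vartheta A(x^\circ-x)=0$. The value $z_{a,i}$ is a convex combination of 0 and $(x_i^\circ-x_i)/(20\ell)$. Both lie in its interval, and by (5) the latter has slack at least $1/(20\ell M)$. So $z_{a,i}$ has slack at least $\vartheta/(20\ell M)$. Each $q_j^\pm$ has slack at least $\vartheta$.

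The sum $\sum_j\omega_j(q_j^++q_j^-)$ is at most $\vartheta$ times a moderate number. We can therefore choose $\vartheta$, with $1/\vartheta$ moderate, so that this sum is at most $\tau/2$. Then $\sigma\in[\tau/2,\tau]$. The program thus has a feasible point whose inverse slack is moderate.

The diameter of the box and the norm of the objective vector are moderate as well. An additive error of $\tau^2/2$ is therefore reached in Theorem 1 with $1/\epsilon'$ moderate, and the expected cost is $\lesssim\ell(r+1)^2$. ∎
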